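# Cryptanalytic Extraction of Smoothed and Random Neural Networks from Fixed-Point Round-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. showed that modular wraparound in privacy-preserving machine learning (PPML) exposes the parameters of a neural network. Their attack needs overflowing inputs and unbounded activations. We prove that ordinary rounding already suffices. In our model, each inner product and each activation is rounded once, deterministically, to $S$ fractional bits, and the attacker sees one raw output. Let $N$ be the number of parameters and $r$ the number of hidden layers.

- First, we recover the architecture and all parameters of randomly perturbed networks of any fixed depth and arbitrary widths, assuming bounded weights, layer norms and pre-activations. The activation may be Sigmoid, Tanh, Softplus, Swish, GELU or Mish. Inverse-polynomial accuracy takes polynomial time and $S=O(\log N)$ bits.
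- Second, for Gaussian Sigmoid and Tanh networks with hidden widths $\Omega(r^3\log N)$, the cost is $2^{O(r)}\mathrm{poly}(N)$ with $S=O(r+\log N)$ bits.
- Third, the rounding errors carry information that the network function does not reveal at this precision. For a family of width $d$ covered by our attack, any method that tolerates arbitrary errors in the last place needs $S=\Omega(d^{1/3})$, even with unlimited queries.

The queries are non-adaptive and stay close to one valid input. The results are asymptotic, and we report no experiments.

**Keywords:** Model Extraction, Fixed-Point Arithmetic, Expansive Neural Network, Bounded Activation Function, Smoothed Analysis

## 1 Introduction

Fefferman [11] proved that a generic Tanh network is determined by its input-output map. Carlini et al. [6] made parameter recovery a problem of cryptanalysis. Later work accelerated sign recovery [5], reached deeper networks [17], and treated smooth activations at high precision [1]. Complete proofs of efficiency are rarer. They cover ReLU networks of depth at most three under general-position and width assumptions [9], and input-convex polynomial networks with non-increasing widths and exact real outputs [22]. In the worst case, learning constant-depth ReLU networks from queries is cryptographically hard [7].

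Finite precision is usually regarded as an obstacle. Xu et al. [23] showed how it destabilizes extraction, and Grohs and Trödler [14] derived sampling lower bounds from it. Ayma et al. [2] extracted quantized ReLU networks by keeping their signal above the rounding error. Rounding at the output interface has been used to measure slopes [18] and logits [8].

Our starting point is the observation of Zhang et al. [24] that the arithmetic of secure inference is itself an attack surface. An overflow creates a discontinuity even when the activation is smooth. Their work leaves three challenges.

**Challenge 1: Networks That Do Not Overflow.** Their attack does not apply to Sigmoid or Tanh, nor to inputs restricted to a range in which nothing overflows.

**Challenge 2: Large Expansion.** Their merging step needs the subspaces visible from two points to intersect. This can fail once a layer is twice as wide as an earlier one.

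**Challenge 3: Error Accumulation.** Each layer is attacked assuming that the earlier layers are known exactly. An end-to-end guarantee must control the errors passed between layers.

**Round-Off in PPML.** The error $\lfloor t\rceil-t$ is the same sawtooth as modular wraparound, acting on the low bits instead of the high bits. It occurs at every neuron on every query. As one input coordinate advances in its last place, each neuron produces a periodic error whose frequency is its derivative along that coordinate. These frequencies can be separated even when the input has dimension one. The errors of one layer also perturb the next layer in every direction, which removes the rank deficiency of expansive networks.

### 1.1 Our Contributions

**Extraction from Round-Off.** We give an attack whose cost is polynomial in an explicit condition number (Theorem 6). We bound this number for smoothed networks, in the sense of [20], of fixed depth and bounded norms (Theorem 7). We also bound it for sufficiently wide Gaussian Sigmoid and Tanh networks, where the cost stays polynomial up to logarithmic depth (Theorem 8). Neither result restricts the ratios of the widths or needs the architecture.

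**Self-Correcting Layer Recovery.** We express each weight as a ratio of two averages. The identity remains exact when the earlier layers are known only approximately (Theorem 4). One accuracy level can therefore be maintained through all layers.

**A Precision Barrier.** Zhang et al. ask for a general attack on smooth networks in the real-valued setting. Theorem 9 shows that no such attack can tolerate arbitrary last-place errors at polylogarithmic precision.

Table 1: Comparison with the closest work.

| Work | Activations | Arithmetic | Output | End-to-end proof |
|---|---|---|---|---|
| [1] | Non-linear | High precision | Raw | No |
| [2] | ReLU, ReLU6 | Quantized | Raw | No |
| [22] | Even monomials | Exact reals | Raw | Input-convex, non-expansive |
| [24] | Unbounded | Fixed point, overflow | Top-1 score | No |
| **Ours** | Smooth, bounded or not (Def. 1) | Fixed point, no overflow (Def. 2) | Raw | Smoothed or Gaussian, any expansion |

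Several ingredients are classical. The line spectrum of a quantizer is described in [13], and nested roundings are studied through equidistribution in [4]. Our rounding recursion is Babai's nearest-plane procedure [3]. We also use the $U^2$ inequality [12] and integration by parts in the manner of Stein's identity.

*Remark.* As in [24], and unlike in [16], the attacker follows the protocol.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Write $Q=2^S$, $\lfloor t\rceil=\lfloor t+\frac12\rfloor$, $\mathbb T=\mathbb R/\mathbb Z$, $\mathbf e(t)=e^{2\pi it}$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The distance from $t$ to $\mathbb Z$ is $\|t\|_{\mathbb T}$. Unmarked norms are entrywise maximum norms.

Constants may depend on the activation, and the condition number $M$ exceeds a large constant. For $0<x\le 1/M$, the notation $x\gg y$ means that $y$ is chosen of order $x^C$ for a sufficiently large constant $C$. All members of such a chain are polynomially related.

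A network with parameters $\omega$ computes
$$h^{(0)}=x\in\mathbb R^{d_0},\qquad z^{(i)}=W^{(i)}h^{(i-1)}+b^{(i)}\in\mathbb R^{d_i},\qquad h^{(i)}=\sigma(z^{(i)}),$$
and has scalar output $f=z^{(r+1)}$.

**Definition 1.** An activation $\sigma$ is *admissible* if it is real-analytic, efficiently computable, has bounded derivatives of orders one to three, and satisfies one of the following:

1. $\sigma'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$ (Softplus, Swish, GELU, Mish).
2. $\sigma'$ is even, is not identically zero, and tends to $0$ at infinity (Sigmoid, Tanh).

Put $[z]=\{z\}$ in the first case and $[z]=\{z,-z\}$ in the second. In the second case $\sigma(-z)=2\sigma(0)-\sigma(z)$, so a neuron can be *flipped* without changing $f$.

**Definition 2.** The *fixed-point oracle* $\mathcal O$ stores the weights rounded to $\mathbb Z/Q$ and the biases rounded to the accumulator grid $\mathbb Z/Q^2$. On input $x\in\mathbb Z^{d_0}/Q$ it uses these stored values to compute
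$$\tilde h^{(0)}=Qx,\qquad \tilde z^{(i)}=\lfloor W^{(i)}\tilde h^{(i-1)}+Qb^{(i)}\rceil,\qquad \tilde h^{(i)}=\lfloor Q\,\sigma(\tilde z^{(i)}/Q)\rceil ,$$
and returns $\tilde z^{(r+1)}$.

Each hidden neuron thus has an *affine gate* and an *activation gate*. Number the gates $1,\dots,n$ in the order $z^{(1)},h^{(1)},\dots,z^{(r+1)}$, and let $\zeta(x)\in\mathbb R^n$ be their values in real arithmetic. Let $B_{\nu\mu}$ be the derivative of gate $\nu$ with respect to its parent $\mu$, and zero if $\mu$ is not a parent. This derivative is a weight or a slope $\sigma'(z)$. Put
$$J=(I-B)^{-1},\qquad g_\mu=J_{n\mu},\qquad a=\partial\zeta/\partial x_1 .$$
The next definition describes the oracle near one input.

**Definition 3.** A *rounding circuit* is a pair $(B,g)$, with $B\in\mathbb R^{n\times n}$ strictly lower triangular and $g\in\mathbb R^n$. For a phase vector $\theta\in\mathbb R^n$, define
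$$V_\nu=\Big\lfloor\theta_\nu+\sum_{\mu<\nu}B_{\nu\mu}(V_\mu-\theta_\mu)\Big\rceil,\qquad \xi^B(\theta)=(I-B)(V-\theta),\qquad F=g\cdot\xi^B .$$
The *round-off vector* $\xi=\xi^B$ and the output error $F$ are functions on $\mathbb T^n$. Again $J=(I-B)^{-1}$, and $\mu$ is a parent of $\nu$ if $B_{\nu\mu}\ne0$. The *level* of a gate is the number of gates on a longest path ending there.

Round-off does not directly reveal the integer parts of $B$, so we remove them.

**Definition 4.** Define a unit lower triangular integer matrix $U$ and a strictly lower triangular matrix $B'$ by
$$X_{\nu\mu}=\sum_{\kappa<\nu}B_{\nu\kappa}U_{\kappa\mu},\qquad U_{\nu\mu}=\lfloor X_{\nu\mu}\rceil,\qquad B'_{\nu\mu}=X_{\nu\mu}-U_{\nu\mu}\qquad(\mu<\nu).$$
The *reduced circuit* of the network is $(B',g)$.

Then $I-B'=(I-B)U$ and $J':=(I-B')^{-1}=U^{-1}J$. Off the diagonal, the $(\nu,\mu)$ entries of $U$, $B'$ and $J'$ vanish unless $\mu$ is an ancestor of $\nu$.

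**Definition 5.** A circuit $(B,g)$ is *$M$-regular* if:

- **(C1)** $n\le M$, $\|B\|\le\frac12$, and $\|J\|,\|g\|\le M$.
- **(C2)** $|g_\nu|\prod_{\mu\ne\nu}|\operatorname{sinc}J_{\nu\mu}|\ge2\pi/M$ for every $\nu$.
- **(C3)** Every nonzero entry $w$ of $B$ has $\|jw\|_{\mathbb T}\ge1/(Mj^2)$ for all integers $j\ge1$.

**Definition 6.** Fix $Z\le M$, and put $p=(\sigma')^2$ and $\Gamma=(p,(p')^2)$. A network is *$M$-regular at $x$* if:

- **(N1)** Its reduced circuit is $M$-regular, and $B'_{\nu\mu}\neq0$ on every edge of the network.
- **(N2)** $d_0,\|\omega\|,\|x\|,\|\zeta\|,\|B\|,\|J\|,\|a\|\le M$.
- **(N3)** Every hidden pre-activation has $|z|\le Z$ and $|\sigma'(z)|,|\sigma''(z)|\ge1/M$. Every hidden gate has $|a_\nu|\ge1/M$. The values $p(z)$ of distinct neurons differ by at least $1/M$.
- **(N4)** Every hidden pre-activation has $\|\Gamma(\tilde z)-\Gamma(z)\|\ge\operatorname{dist}(\tilde z,[z])/M$ for all $|\tilde z|\le Z$.

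We prove that these conditions hold with high probability in both models of Section 6.

### 2.2 Adversarial Goals and Assumptions

To *extract a network to accuracy $\varepsilon$* is to output its architecture and all its parameters within $\varepsilon$, up to permutations of neurons and, when $\sigma'$ is even, flips. We assume the following.

- **Knowledge.** The attacker knows $\sigma$, $S$, and the bounds $M$ and $Z$.
- **Local inputs.** The attacker queries near a point $x_0\in\mathbb Z^{d_0}/Q$ chosen independently of the random parameters.
- **Raw output.** The attacker sees $\mathcal O(x)$ exactly, and the ring is large enough that nothing overflows.
- **Deterministic rounding.** Inner products are rounded after accumulation, not product by product. Activations are rounded once, as in a lookup table.

### 2.3 Extraction Strategy

We query a short line and locate the peaks in the spectrum of the answers (Section 3). From the peaks we recover the reduced circuit, one level at a time (Section 4). Repeating this at $d_0$ nearby points determines the network (Section 5). All proofs are in Appendix A.

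## 3 Spectral Line Search

Write $\hat F(m)=\int F(\theta)\,\mathbf e(-m\cdot\theta)\,d\theta$ for $m\in\mathbb Z^n$.

**Theorem 1.** *Let $\theta$ be uniform on $\mathbb T^n$. The coordinates of $\xi(\theta)$ are independent and uniform on $[-\frac12,\frac12]$. If a set $K$ of gates is closed under parents, then $\theta_K$ and $\xi_K$ determine each other.*

*For $m\in\mathbb Z^n$ and $\eta=J^Tm$, we have $\mathbf e(-m\cdot\theta)=\mathbf e(\eta\cdot\xi)$. Suppose $\eta_\nu=j$ is a nonzero integer, as it is for the last $\nu$ in the support of $m$. Then*
$$\hat F(m)=g_\nu\frac{(-1)^j}{2\pi ij}\prod_{\mu\ne\nu}\operatorname{sinc}\eta_\mu. \tag{1}$$

Thus (C2) says that $|\hat F(e_\nu)|\ge1/M$, where $e_\nu$ is a unit vector.

The attacker cannot choose $\theta$ freely. A line of queries visits only points $\varphi+sa$, which are far too few to fill the torus. It will suffice that three random points on the line look independent. Let $\mathcal I=\{-R,\dots,R\}$, and let $\langle\cdot\rangle$ denote the average over $s\in\mathcal I$.

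**Definition 7.** An *$\epsilon_*$-trace* of a fixed circuit is a random sequence $(y(s))_{s\in\mathcal I}$, with hidden random phases $\theta(s)=\varphi+sa$, such that:

- **(T1)** Let $s_1,s_2,s_3\in\mathcal I$ and $\Theta_1,\Theta_2,\Theta_3\in\mathbb T^n$ be uniform and independent of each other and of the trace. Then
$$\big|\mathbb E\,G(s_1,s_2,s_3;\theta(s_1),\theta(s_2),\theta(s_3))-\mathbb E\,G(s_1,s_2,s_3;\Theta_1,\Theta_2,\Theta_3)\big|\le\epsilon_*$$
for every $G$ that is bounded by $1$ and $1$-Lipschitz in its torus arguments.
- **(T2)** $y(s)=\ell(s)+g\cdot\xi'(s)$ with $\ell$ affine, where $\xi'(s)=(I-B)(v(s)-\theta(s))$ for some $v(s)\in\mathbb Z^n$ and $\|\xi'(s)\|\le\frac12+\epsilon_*$.

**Theorem 2.** *Let $1/M\gg\epsilon_*\gg\gamma\gg1/R$, and let $Q\ge R^C$ for a large constant $C$. Let $\omega$ be uniform on a box with sides in $[\gamma,2\gamma]$. Suppose the box contains a vector $\omega^*$ that is $M$-regular at $x\in\mathbb Z^{d_0}/Q$. Then $y(s)=\mathcal O(x+se_1/Q)$ is an $\epsilon_*$-trace of the reduced circuit of $\omega^*$. Its frequency vector is within $\epsilon_*$ of the vector $U^{-1}a$ of $\omega^*$.*

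The search subtracts a fitted line from $y$ and reads off the large peaks of the Fourier transform.

**Theorem 3.** *Let $1/M\gg\epsilon_1\gg\epsilon_*$. Given an $\epsilon_*$-trace of an $M$-regular circuit, one can compute a residual $y^\circ$ and a list of pairs $(\alpha,\chi)$ in $\mathrm{poly}(R/\epsilon_1)$ operations. With probability at least $1-\epsilon_1$:*

*(a) $\langle|y^\circ-F_0(\theta(s))|\rangle\le\epsilon_1$. Here $F_0$ is a fixed $\mathrm{poly}(1/\epsilon_1)$-Lipschitz function with $|F_0|\le M^2$ and $\int|F-F_0|\le\epsilon_1$.*

*(b) The pairs correspond to distinct vectors $m$ with $|\hat F(m)|\ge1/(3M)$, including all those with $|\hat F(m)|\ge1/M$. Their frequencies $m\cdot a$ are $1/R$-separated in $\mathbb T$.*

*(c) Each pair has $\|\alpha-m\cdot a\|_{\mathbb T}\le\epsilon_1/R$ and, for some sign $\varsigma$, $|\chi(s)-\varsigma\,\mathbf e(m\cdot\theta(s))|\le\epsilon_1$ for all $s\in\mathcal I$.*

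We call the sequences $\pm\chi$ *candidates*. Besides the gates $m=\pm e_\nu$, they include harmonics and combinations of several gates, all unlabeled.

## 4 Circuit Recovery

Suppose the gates in a set $K$, closed under parents, have been recovered. We must recognize the next gates and measure their rows.

Let $\psi_\tau:\mathbb R\to[0,1]$ be an even $C^3$ spline that equals $1$ for $|t|\le\frac12-2\tau$ and $0$ for $|t|\ge\frac12-\tau$, with first three derivatives $O(\tau^{-3})$. For a strictly lower triangular matrix $C$ indexed by $K$, put
$$P_C(\theta)=\prod_{\mu\in K}\psi_\tau(\xi^C_\mu(\theta_K))=\sum_{v\in\mathbb Z^K}\prod_{\mu\in K}\psi_\tau\big(((I-C)(v-\theta_K))_\mu\big).$$
At most one summand is nonzero. This smooth cutoff discards the queries on which a recovered gate is close to a rounding boundary.

If $\operatorname{supp}m\not\subseteq K$, let $\nu$ be the last index of $\operatorname{supp}m\setminus K$ and put $j=m_\nu$. Call $m$ *ready* if all parents of $\nu$ lie in $K$ and $\operatorname{supp}m\subseteq K\cup\{\nu\}$. For $\chi=\varsigma\,\mathbf e(m\cdot\theta)$ and $\eta=J^Tm$, put
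$$c=(I-B_K)^T\eta_K,\qquad Y=\chi\,\mathbf e(\eta_K\cdot\xi_K),\qquad A_k=\int F\,\overline Y^{\,k}.$$

**Theorem 4.** *Let the circuit be $M$-regular, $|\hat F(m)|\ge1/(3M)$, and $1/M\gg\tau\gg\delta$. If $\operatorname{supp}m\subseteq K$, then $|\int\bar\chi\xi_\mu|\ge1/(3M^3)$ for some $\mu\in K$. Otherwise these integrals all vanish, $|j|\le M^2$, $|A_1|\ge1/(3M)$, and:*

*(a) If $m$ is not ready, then $|2A_2/A_1|\le1-4M^{-10}$.*

*(b) If $m$ is ready, then $Y=\varsigma\,\mathbf e(-j\xi_\nu)$, $A_k=\varsigma^kg_\nu(-1)^{kj}/(2\pi ikj)$, and $c_\mu=m_\mu+jB_{\nu\mu}$ for $\mu\in K$.*

*(c) For every $C$ with $\|C-B_K\|\le\delta$, we have $|\int F\bar\chi P_C|\ge1/(4M)$ and*
$$c_\mu=\frac{\int F\,\bar\chi\,\partial_\mu P_C}{2\pi i\int F\,\bar\chi\,P_C}\qquad(\mu\in K). \tag{2}$$

The left side of (2) does not depend on $C$. Small errors in the recovered levels therefore do not bias the next level.

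**Algorithm 1: Circuit Recovery.** Start with $K=\emptyset$. In each round, use the recovered phases $\hat\theta_K(s)$ and matrix $\hat B$ to evaluate $\hat\xi=\xi^{\hat B}$, $\hat P=P_{\hat B}$ and $\partial_\mu\hat P$ on $\mathcal I$. Then process the full candidate list.

1. Keep $\chi$ if $|\langle\bar\chi\hat\xi_\mu\hat P\rangle|<1/(6M^3)$ for all $\mu\in K$. If nothing is kept, stop.
2. Compute
$$\hat c_\mu=\frac{\langle y^\circ\bar\chi\,\partial_\mu\hat P\rangle}{2\pi i\langle y^\circ\bar\chi\hat P\rangle}$$
and take its real part. Put $\hat Y=\chi\,\mathbf e\big(((I-\hat B)^{-T}\hat c)\cdot\hat\xi\big)$ and $\hat A_k=\langle y^\circ\hat P\,\overline{\hat Y}{}^k\rangle$.
3. Keep $\chi$ if $\operatorname{Re}(-2\hat A_2/\hat A_1)\ge1-2M^{-10}$.
4. Discard $\chi$ if $|\langle\hat P\,\hat Y\,\overline{\hat Y'}{}^k\rangle|>\frac12$ for some $\chi'$ kept in Step 3 and some $2\le k\le M^2$.
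5. Keep $\chi$ if $\|\hat c\|<\frac12$. From each pair with opposite frequencies, keep one.
6. Add each survivor to $K$ as a gate with phase $\arg\chi/(2\pi)$, row $\hat c$, frequency $\alpha$, and $\hat g=\operatorname{Re}(-2\pi i\hat A_1)$.

The algorithm aborts after $M+1$ rounds.

**Theorem 5.** *Let $1/M\gg\epsilon_*$. Given an $\epsilon_*$-trace of an $M$-regular circuit, Algorithm 1 runs in $\mathrm{poly}(M,R)$ operations. With probability at least $1-1/M$, it finds all gates and their levels, and returns $DBD$, $Dg$ and $Da\bmod1$ within $1/M$. Here the gates may be relabeled, and $D$ is an unknown diagonal sign matrix.*

## 5 Sign and Bias Recovery

It remains to find the integer parts, the signs $D$, and the biases.

**Integer parts.** Dense and diagonal levels alternate, so a path $\mu\to\nu\to\kappa$ is determined by its endpoints. Definition 4 gives
$$B'_{\kappa\mu}\equiv\lfloor B_{\nu\mu}\rceil\,B'_{\kappa\nu}\pmod 1. \tag{3}$$
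The integer part of each entry can thus be read from the next level.

**Signs and biases.** The circuit contains the slope $\sigma'(z)$ of every neuron up to sign. Its variation between nearby inputs gives $\Gamma(z)$, which determines $z$.

**Theorem 6.** *Let $\sigma$ be admissible. Let the parameters be independent, each uniform on an interval of length at least $1/M$. There are a constant $C$ and a power of two $\Delta\in[M^{-C},1/M]$ for which the following holds whenever $2^S\ge M^C$. Put $x_k=x_0+\Delta e_k$.*

*A deterministic attack makes at most $M^C$ non-adaptive queries within $\ell_1$-distance $1/M$ of $x_0$ and runs in time $\mathrm{poly}(M,S)$. The probability that the network is $M$-regular at all of $x_0,\dots,x_{d_0}$, yet is not extracted to accuracy $1/M$, is at most $1/M$.*

## 6 End-to-End Guarantees

Let $x_0\in[-1,1]^{d_0}$ and $0<\varepsilon<\frac12$. A random network is *extractable at cost $T$* if, whenever $2^S\ge T$, an attack on the oracle of Definition 2 extracts it to accuracy $\varepsilon$ with probability at least $1-\varepsilon$. The attack must use at most $T$ non-adaptive queries within distance $\varepsilon$ of $x_0$, and time $\mathrm{poly}(T,S)$.

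**Theorem 7 (smoothed networks).** *Fix an admissible $\sigma$, a depth $r$ and a constant $A$. Let the parameters be uniform on a box with sides at least $\rho\in(0,1]$. Suppose that, throughout the box,*

- *all parameters, and all hidden pre-activations at $x_0$, lie in $[-A,A]$;*
- *the spectral norms satisfy $\|W^{(i)}\|_2\le A$ for $i\ge2$.*

*Then, for arbitrary widths, the network is extractable at cost $(N/(\rho\varepsilon))^{O(1)}$. The exponent depends only on $\sigma$, $r$ and $A$.*

**Theorem 8 (Gaussian networks).** *Let $\sigma$ be Sigmoid or Tanh. Let the entries of $W^{(i)}$ be $\mathcal N(0,1/d_{i-1})$ and the biases $\mathcal N(0,1)$, all independent. Suppose every hidden width is at least $Cr^3\log(N/\varepsilon)$, for a large absolute constant $C$. Then the network is extractable at cost $2^{O(r)}(N/\varepsilon)^{O(1)}$, with absolute constants.*

Both theorems allow $d_0=1$. Consider, for $d\ge16$, the Sigmoid networks
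$$f(x)=b_0+\sum_{j=1}^dc_j\,\sigma(w_jx+b_j), \tag{4}$$
with independent uniform $w_j\in[\frac34,\frac54]$, $b_j\in[-\frac14,\frac14]$ and $c_j\in[-d^{-1/2},d^{-1/2}]$. Theorem 7 extracts them to accuracy $1/d$ with $S=O(\log d)$. This is impossible for an attack that treats round-off as unstructured error.

**Theorem 9.** *For the family (4) and $S\ge2$, there is an oracle $\mathcal O'$ with $|\mathcal O'(x)-Qf(x)|\le1$ for all real $x$, where $f$ uses the stored parameters, with the following property. Any attack, with unlimited queries and time, extracts the network from $\mathcal O'$ to accuracy $1/d$ with probability at most $2^{O((S+\log d)^3)-d}$.*

## 7 Conclusion and Remarks

In the models of Section 6, deterministic fixed-point inference reveals the whole network. Preventing overflow, bounding the activation, widening the layers and raising the precision do not stop polynomial-time extraction. The proofs also cover rounding down, as in faithful truncation [19]; see the end of the proof of Theorem 2.

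Our exponents are large, and we make no claim about concrete values such as $S=26$. The analysis does not cover probabilistic truncation, activations evaluated through several rounded steps, weights stored at much lower precision than activations, or hard-label outputs. Whether the exponential dependence on depth in Theorem 8 is necessary remains open.

## A Proofs of Theorems

### Proof of Theorem 1

We have $\xi_\nu=\lfloor t\rceil-t$, where $t$ is $\theta_\nu$ plus a function of the phases of the ancestors of $\nu$. So $\xi_\nu$ is uniform given the earlier phases, and $\theta_K$ determines $\xi_K$. The identity $V-\theta=J\xi$ gives $\theta\equiv-J\xi\pmod1$. This proves the converse and the formula for $\mathbf e(-m\cdot\theta)$.

Now expand $\hat F(m)=\sum_\mu g_\mu\mathbb E[\xi_\mu\mathbf e(\eta\cdot\xi)]$ using independence. Every term with $\mu\ne\nu$ contains the factor $\operatorname{sinc}j=0$. The remaining term gives (1), since $\mathbb E[\xi_\nu\mathbf e(j\xi_\nu)]=(-1)^j/(2\pi ij)$. ∎

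### Proof of Theorem 2

**Lemma 1.** *Assume (N2) with $2M$ in place of $M$, and let $t\le M^{-20}$. Change each parameter and input coordinate by at most $t$, and add an error of at most $t$ at each gate. Then $\zeta,B,J,a$ change by at most $\mathrm{poly}(M)\,t$. If the parameters are unchanged, then*
$$(I-B)\,\delta\zeta=W^{(1)}\delta x+(\text{gate errors})+O(\mathrm{poly}(M)\,t^2), \tag{5}$$
*where $W^{(1)}\delta x$ is placed on the first level.*

*Proof.* By Taylor's theorem, coordinate $\nu$ of $(I-B)\delta\zeta$ is $O(M^2t+Mtq+q^2)$, where $q=\max_{\mu<\nu}|\delta\zeta_\mu|$. If the earlier coordinates are at most $M^3t$, then applying $J$ gives $q\le2M^5t$. So coordinate $\nu$ is at most $M^3t$ too, and induction gives $\|\delta\zeta\|\le2M^5t$. Equation (5) and the bound for $B$ follow. The bounds for $J$ and $a$ follow from the resolvent identity. ∎

Stars refer to $\omega^*$, and unstarred quantities to the stored parameters. By Lemma 1, the bounds in (N2) and the lower bounds in (N3) hold up to a factor of $2$ within distance $3\gamma$ of $\omega^*$. Put $\theta(s)=Q\zeta(x)+sa$, and let $v(s)$ be the integer gate values computed by the oracle.

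**Property (T2).** Apply (5) with $t=R/Q$ and multiply by $Q$. This gives
$$\|(I-B)(v-\theta)\|\le\tfrac12+\mathrm{poly}(M)R^2/Q .$$
Hence $\|v-\theta\|\le2M^2$, and replacing $B$ by $B^*$ costs $\mathrm{poly}(M)\gamma$. Moreover, $y=v_n=\theta_n+g^*\cdot(I-B^*)(v-\theta)$ holds exactly.

**Property (T1).** Choose an integer $H$ with $\gamma\gg1/H\gg1/R$. Except with probability $O(H^3/\sqrt R)$, the triple $\mathbf s=(s_1,s_2,s_3)$ satisfies $|k\cdot\mathbf s|\ge\sqrt R$ for all nonzero $k\in\mathbb Z^3$ with $\|k\|\le H$. Fix such a triple.

Fix a neuron and the parameters of all earlier neurons. Let $z$ be its pre-activation and $a_u=\partial z/\partial x_1$, which does not depend on its bias. A character of its six phases is $\mathbf e(\Phi)$, where
$$\Phi=\Big(\sum k_i\Big)Qz+\Big(\sum l_i\Big)Q\sigma(z)+(k\cdot\mathbf s)\,a_u+(l\cdot\mathbf s)\,a_u\sigma'(z).$$
For the output gate, $l=0$. Suppose $0<\|(k,l)\|\le H$. We claim that $|\mathbb E\,\mathbf e(\Phi)|=O(M^3/(\gamma\sqrt R))$.

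In the first two cases below, condition on the weights. Undoing the rounding of the bias changes $\Phi$ by $O(H/Q)$ and makes $z$ uniform on an interval of length at least $\gamma$.

- If $\sum l_i\ne0$, then $|\Phi''|\ge Q/(4M)$. Van der Corput's bound $|\int\mathbf e(\Phi)|=O((\min|\Phi''|)^{-1/2})$ [21, Ch. VIII] gives the claim.
- If $\sum l_i=0$, and $\sum k_i\ne0$ or $l\ne0$, then $|\Phi'|\ge\sqrt R/(4M^2)$ and $|\Phi''|=O(M|\Phi'|)$. One integration by parts gives the claim.
- Otherwise $\Phi=(k\cdot\mathbf s)a_u$ with $k\neq0$. Up to a rounding error $O(HRM/Q)$, this is affine in the neuron's first weight, with slope at least $\sqrt R/(2M)$ in modulus. Direct integration gives the claim.

A bounded $1$-Lipschitz function on $\mathbb T^6$ is within $O(H^{-1/2})$ of its Fejér mean of degree $H$. Replacing the neuron's phases by independent uniform ones therefore changes an expectation by
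$$O\big(H^{-1/2}+H^6M^3/(\gamma\sqrt R)\big).$$
Make this replacement for the last neuron, integrate out its phases, and continue backwards. This is valid because earlier phases do not depend on later parameters. The total error, including the excluded triples, is at most $\gamma$.

**Reduction.** Replace $(\theta,v)$ by $(U^{-1}\theta,U^{-1}v)$, with $U$ taken from $\omega^*$. This turns (T2) into the same statement for the reduced circuit. The matrix $U^{-1}=J'^*(I-B^*)$ is unimodular with entries at most $\mathrm{poly}(M)$. So it preserves the uniform distribution, and (T1) holds with error $\mathrm{poly}(M)\gamma\le\epsilon_*$. Lemma 1 gives the statement on frequencies.

If the oracle rounds down, first subtract the fixed vector $\frac12J^*\mathbf 1$ from $\theta$. This restores (T2) and does not affect (T1). ∎

### Proof of Theorem 3

Let $G$ be a fixed function whose supremum and Lipschitz constant are at most $L$, and let $w:\mathcal I\to[-1,1]$ be fixed. Expanding the square and applying (T1) gives
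$$\mathbb E\,\Big|\Big\langle w(s)\Big(G(\theta(s))-\int G\Big)\Big\rangle\Big|^2=O(L^2\epsilon_*). \tag{6}$$
Choose $\epsilon_1\gg\epsilon_2\gg\tau_0\gg\epsilon_3\gg\epsilon_*$. The events excluded below have total probability at most $\epsilon_1$.

**Residual.** Let $P_0=\prod_\mu\psi_{\tau_0}(\xi_\mu)$ and $F_0=FP_0$. The function $F_0$ is odd and $\mathrm{poly}(1/\tau_0)$-Lipschitz, and $\int|F-F_0|\le4M^3\tau_0$.

If $P_0(\theta(s))>0$, then $\xi'(s)=\xi(\theta(s))$. Indeed, the first coordinates in which they differ would differ by an integer, whereas their moduli sum to less than $1$. Hence
$$|y-\ell-F_0(\theta(s))|\le M^2\big(1-P_0(\theta(s))\big).$$
By (6), the right side has average $O(M^3\tau_0)$, and $F_0(\theta(s))$ has average $O(\tau_0)$ on each of $s>0$ and $s<0$. The affine function with the same two averages as $y$ is therefore within $O(M^3\tau_0)$ of $\ell$ on $\mathcal I$. Subtract it from $y$ to obtain $y^\circ$. This proves (a).

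**No spurious peaks.** Let $\mathcal H=\{m:|\hat F_0(m)|\ge\tau_0\}$. Its size and its elements are bounded by $\mathrm{poly}(1/\tau_0)$, by Parseval's identity and the Lipschitz bound. Let $G$ be $F_0$ with the Fourier terms in $\mathcal H$ removed, and write $G_s=G(\theta(s))$. Applying Cauchy–Schwarz to the square of the transform gives
$$\sup_\alpha|\langle G_s\mathbf e(-\alpha s)\rangle|^4\le\frac{2}{|\mathcal I|^3}\sum_{s_1+s_2=s_3+s_4}G_{s_1}G_{s_2}\overline{G_{s_3}G_{s_4}} .$$
Here $\theta(s_4)=\theta(s_1)+\theta(s_2)-\theta(s_3)$, so (T1) applies. The expectation of the right side is at most
$$2\sum_m|\hat G(m)|^4+\mathrm{poly}(1/\tau_0)\,\epsilon_*\le3M^4\tau_0^2 .$$
By Markov's inequality, we may assume $|\langle G_s\mathbf e(-\alpha s)\rangle|\le\epsilon_2$ for all $\alpha$.

**Separation.** Let $q\neq0$ be a difference of two elements of $\mathcal H$. If $\|q\cdot a\|_{\mathbb T}\le1/(\epsilon_3R)$ and $|s_1-s_2|\le\epsilon_3^2R$, then $\|q\cdot(\theta(s_1)-\theta(s_2))\|_{\mathbb T}\le\epsilon_3$. The condition on $s_1,s_2$ has probability at least $\epsilon_3^2/3$.

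Apply (T1) to its indicator times a trapezoid function of $q\cdot(\theta(s_1)-\theta(s_2))$, equal to $1$ on $[-\epsilon_3,\epsilon_3]$ and of integral $3\epsilon_3$. This gives $\Pr[\|q\cdot a\|_{\mathbb T}\le1/(\epsilon_3R)]\le4\epsilon_3$. By a union bound, we may assume that the frequencies of $\mathcal H$ are $1/(\epsilon_3R)$-separated.

**Reading the peaks.** The kernel $\mathcal D(t)=\langle\mathbf e(ts)\rangle$ is real and satisfies $|\mathcal D(t)|\le1/(4R\|t\|_{\mathbb T})$. If $m\in\mathcal H$ has the frequency nearest to $\alpha$, the preceding steps give
$$\Psi(\alpha):=\langle y^\circ\mathbf e(-\alpha s)\rangle=\hat F(m)\,\mathbf e(m\cdot\varphi)\,\mathcal D(m\cdot a-\alpha)+O(\epsilon_2).$$
Evaluate $\Psi$ on a grid of mesh $\epsilon_2/R$, and keep the points with $|\Psi|\ge1/(2M)$. Each kept point is within $M^3/R$ of a frequency $m\cdot a$ with $|\hat F(m)|\ge1/(3M)$. The kept points thus form well-separated clusters, and every $m$ with $|\hat F(m)|\ge1/M$ has one.

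Let $\alpha$ maximize $|\Psi|$ in a cluster. Comparison with the grid point nearest to $m\cdot a$ gives $|\mathcal D(m\cdot a-\alpha)|\ge1-O(M\epsilon_2)$. Hence $\|m\cdot a-\alpha\|_{\mathbb T}=O(\sqrt{M\epsilon_2}/R)$. By (1), $\hat F(m)$ is purely imaginary. So $\chi(s)=i\,\mathbf e(\alpha s)\Psi(\alpha)/|\Psi(\alpha)|$ satisfies (c). ∎

### Proof of Theorem 4

If $\operatorname{supp}m\subseteq K$, then $\chi$ is independent of $\xi_\mu$ for $\mu\notin K$. So $\varsigma\hat F(m)=\sum_{\mu\in K}g_\mu\int\bar\chi\xi_\mu$, and one of these integrals has modulus at least $1/(3M^3)$. Otherwise, integrating over $\theta_\nu$ shows that they all vanish.

We have $\eta=m+B^T\eta$. Since $K$ is closed under parents,
$$\eta_\mu=m_\mu+\sum_{\kappa>\mu,\ \kappa\notin K}B_{\kappa\mu}\eta_\kappa\qquad(\mu\notin K). \tag{7}$$
Downward induction gives $\eta_\mu=0$ for $\mu\notin K$ with $\mu>\nu$, and then $\eta_\nu=j$. By (1), $|j|\le M^2$. The computation that proved (1) also gives
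$$A_k=\varsigma^kg_\nu\frac{(-1)^{kj}}{2\pi ikj}\prod_{\mu\notin K\cup\{\nu\}}\operatorname{sinc}(k\eta_\mu),\qquad \mathbb E[F\bar\chi\mid\theta_K]=A_1\,\mathbf e(\eta_K\cdot\xi_K). \tag{8}$$
In particular, $|A_1|\ge|\hat F(m)|$ and $|2A_2/A_1|=\prod_{\mu\notin K\cup\{\nu\}}|\cos\pi\eta_\mu|$.

(a) Let $\mu$ be the last index outside $K\cup\{\nu\}$ with $m_\mu\ne0$ or $B_{\nu\mu}\ne0$. By (7), $\eta_\mu=m_\mu+jB_{\nu\mu}$. If $B_{\nu\mu}=0$, this is a nonzero integer, and (1) gives $\hat F(m)=0$, a contradiction. So (C3) gives $\|\eta_\mu\|_{\mathbb T}\ge M^{-5}$. Now use $|\cos\pi t|\le1-4\|t\|_{\mathbb T}^2$.

(b) By (7), $\eta$ vanishes outside $K\cup\{\nu\}$. The claims follow from (8) and $\eta=m+B^T\eta$.

(c) Theorem 1 applied to $C$ gives $\int(1-P_C)\le4M\tau$, which proves the lower bound.

On the support of $P_C$ there is a locally constant integer vector $v$ with $\|(I-C)(v-\theta_K)\|\le\frac12-\tau$. Then $\|v-\theta_K\|\le M^2$, so
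$$\|(I-B_K)(v-\theta_K)\|\le\tfrac12-\tau+M^3\delta<\tfrac12 .$$
Thus $\xi_K=(I-B_K)(v-\theta_K)$ on a neighborhood of the support. There the function $E=\mathbb E[F\bar\chi\mid\theta_K]$ is smooth, and $\partial_\mu E=-2\pi ic_\mu E$ by (8). Integration by parts on $\mathbb T^K$ gives $\int E\,\partial_\mu P_C=2\pi ic_\mu\int EP_C$. ∎

### Proof of Theorem 5

Choose $1/M\gg\tau\gg\delta\gg\epsilon_1\gg\epsilon_*$ and apply Theorem 3. Number the gates by level. Replacing $(B,g,\theta)$ by $(DBD,Dg,D\theta)$ changes $\xi$ to $D\xi$, away from ties, and preserves $F$ and the cutoffs. We may therefore absorb the signs chosen in Step 5 and take $D=I$.

We prove the following by induction. After round $t$, the set $K$ consists of the gates of level at most $t$, their phases are known within $\epsilon_1$, and $\|\hat B-B_K\|\le\delta$. Below, $L$ denotes various quantities bounded by a fixed power of $M/\tau$. By (2), $\|c\|,\|\eta_K\|\le L$.

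**A fixed family of tests.** Take all integrands in Algorithm 1 with the exact arguments $F_0$, $\mathbf e(m\cdot\theta)$, $B_K$ and $\eta_K$. Add the first derivatives in $C$, at $C=B_K$, of $F_0\bar\chi P_C$ and $F_0\bar\chi\partial_\mu P_C$. Let $K$ range over the sets of gates of level at most $t$, for all $t$, and $m$ over the vectors with $|\hat F(m)|\ge1/(3M)$.

This family has $\mathrm{poly}(M)$ members. They depend only on the circuit and are $\mathrm{poly}(1/\epsilon_1)$-Lipschitz. By (6), except with probability $\epsilon_1$, all their averages are within $\epsilon_1$ of their integrals. The rest of the proof is deterministic.

**The row estimate.** Let $G_C$ be $F_0\bar\chi P_C$ or $F_0\bar\chi\partial_\mu P_C$, with $\chi$ exact, and put
$$\mathcal E(C)=\langle G_C(\theta(s))\rangle-\int G_C .$$
At $C=B_K$, this function and its first derivatives are at most $\epsilon_1$. Its second derivatives are at most $L$ on $\|C-B_K\|\le\delta$, because $|F_0|\le M^2$. Hence $|\mathcal E(C)|\le L(\epsilon_1+\delta^2)$ simultaneously for all such $C$, including $C=\hat B$.

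Using the measured residual and phases in the average, and $F$ in the integral, adds $L\epsilon_1$. For every candidate not supported in $K$, identity (2) now gives
$$\|\hat c-c\|\le L(\epsilon_1+\delta^2)\le\delta .$$

**The decisions.** Because of the cutoff, the other integrands are $L$-Lipschitz in $(\theta_K,C,\eta_K,\chi)$ when the value of $F_0$ is held fixed. Removing the cutoff changes their integrals by $O(M^3\tau)$. So they estimate $\int\bar\chi\xi_\mu$, $A_k$ and $\int Y\overline{Y'}{}^k$ within $O(M^3\tau)+L\delta$. This is far below the gaps in Theorem 4.

- Step 1 keeps exactly the candidates not supported in $K$.
- Step 3 keeps exactly the ready ones with $\varsigma=(-1)^{j+1}$. By (C2), these include $\mathbf e(\pm\theta_\nu)$ for each gate $\nu$ of the next level.
- For ready candidates, $|\int Y\overline{Y'}{}^k|$ is $1$ if $\nu=\nu'$ and $j=kj'$, and $0$ otherwise. So Step 4 leaves exactly those with $j=\pm1$.
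- By (C3), $\|B\|\le\frac12-\frac1{8M}$. So the norm test in Step 5 holds exactly when $m_K=0$.

The survivors are $\mathbf e(\pm\theta_\nu)$ for the gates of the next level. Theorem 3 allows us to pair them by frequency. Theorem 4(b) shows that Step 6 returns their rows within $\delta$ and their coefficients $g_\nu$ within $1/M$. This completes the induction. Step 1 stops exactly when $K$ contains all gates. ∎

### Proof of Theorem 6

Choose $1/M\gg\Delta\gg1/M'$. Since $M$-regularity implies $M'$-regularity, we may use Theorems 2 and 5 with $M'$. Partition the parameter box into cells with sides in $[\gamma,2\gamma]$. Condition on a cell containing a vector $\omega^*$ that is $M$-regular at all $x_k$; the other cells contribute nothing to the event in question.

Run Algorithm 1 at every $x_k$. All runs succeed, except with probability $(d_0+1)/M'\le1/M$. It suffices to recover $\omega^*$, to which all quantities below refer.

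**Architecture.** By (N1), the reduced circuit has the same levels as the network. Between consecutive levels, $B'\equiv B\pmod1$, and the nonzero entries have modulus at least $1/M$. This gives the widths and pairs each affine gate with its activation gate.

**Integer parts.** For an edge $\mu\to\nu$ with $\nu\ne n$, choose a child $\kappa$ of $\nu$. Test all integers of modulus at most $M+1$ in (3). By (C3), a wrong integer misses by $\Omega(M^{-3})$. Relation (3) is preserved by sign changes, so this recovers the entry of $DBD$. For edges into the output, use $B_{n\mu}=g_\mu$. The sign $D_n$ is known because $g_n=1$.

The two gates $u,h$ of a first-layer neuron have reduced frequencies $a_u$ and $B'_{hu}a_u$. The same test therefore gives the integer part of $D_ua_u$. The chain rule then gives all of $Da$, with error $\mathrm{poly}(M)/M'$.

**Pre-activations.** Squaring the recovered slopes gives $p(z(x_k))$ for every neuron. By Lemma 1, these values move by at most $\mathrm{poly}(M)\Delta$ between runs. So (N3) lets us match neurons across runs.

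By (5), finite differences give $p'(z)\,\partial_kz$ at $x_0$ within $\mathrm{poly}(M)\Delta$, where $\partial_k$ is the derivative in input coordinate $k$. Dividing the value for $k=1$ by $D_ua_u$ gives $D_up'(z)$, and hence $\Gamma(z)$. By (N4), a grid search over $[-Z,Z]$ finds a point within $\mathrm{poly}(M)\Delta$ of $[z]$. If the nearest point of $[z]$ is $-z$, flip that neuron of $\omega^*$. This changes only its two entries of $D$.

**Parameters.** We have $|p'(z)|\ge2/M^2$ and $|\sigma'(z)|\ge1/M$. So the measured values $D_up'(z)$ and $D_uD_h\sigma'(z)$ determine $D_u$ and $D_h$. This gives $W^{(i)}$ for $i\ge2$. The values $\partial_kz$ in the first layer give $W^{(1)}$. Finally, $b^{(i)}=z^{(i)}-W^{(i)}h^{(i-1)}$, where $z^{(r+1)}$ is estimated by $\mathcal O(x_0)/Q$. All errors are at most $\mathrm{poly}(M)\Delta\le1/(2M)$. ∎

### Proof of Theorem 7

Constants now depend on $\sigma,r,A$, and "polynomial" means $(N/(\rho\varepsilon))^{O(1)}$. Fix $x$ with $\|x-x_0\|_1\le1/N$. The norm bounds keep all hidden pre-activations at $x$ in an interval $[-Z,Z]$ with $Z=O(1)$.

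By Theorem 6 and a union bound, it suffices to prove regularity at $x$, for a polynomial $M$, with probability $1-\varepsilon/(4N)$. We exclude polynomially many events, each of arbitrarily small inverse-polynomial probability.

**Upper bounds.** We have $\|B\|_2=O(1)$ and $B^{2r+1}=0$, so $\|J\|_2=O(1)$. Since $|\lfloor t\rceil|\le4t^2$, the entrywise rounding of a matrix $X$ has absolute row and column sums at most $4\|X\|_2^2$. Its spectral norm obeys the same bound. Induction over the levels in Definition 4 gives $\|U\|_2,\|B'\|_2=O(1)$. As $(B')^{2r+1}=0$, also $\|J'\|_2=O(1)$. This proves (N2) and (C1).

**Anti-concentration.** Reveal the neurons in order, with weights before biases. Given everything earlier, $z$ has density at most $1/\rho$. A nonzero analytic function has modulus at most $t$ only on a subset of $[-Z,Z]$ of measure $O(t^c)$, for some $c>0$. So we may exclude the values of $z$ at which $|\sigma'|$ or $|\sigma''|$ is below an inverse polynomial.

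The functions $\sigma'$ and $p$ have $O(1)$ monotone pieces on $[-Z,Z]$. Off the excluded set, $\sigma'(z)$ and $p(z)$ therefore have polynomially bounded densities. This separates the values $p(z)$.

Each of $a_\nu$, $J_{\nu\mu}$ and $X_{\nu\mu}$ has the form $w\cdot q$ at an affine gate and $\sigma'(z)q$ at an activation gate. In both cases $q$ is determined before $w$ or $z$ is revealed. The conditional density is thus at most a polynomial divided by $\|q\|$. Induction over the $O(1)$ levels gives inverse-polynomial lower bounds on $|a_\nu|$, and on $|J_{\nu\mu}|$ whenever $\mu$ is an ancestor of $\nu$. This proves (N3) and bounds every $|g_\mu|$ from below.

**Condition (C3).** For $X_{\nu\mu}$, the vector $q$ is integral, and it is nonzero on network edges. If $q=0$, then $B'_{\nu\mu}=0$. Otherwise $X_{\nu\mu}=O(1)$ has polynomially bounded density, so
$$\Pr\big[\|jX_{\nu\mu}\|_{\mathbb T}<1/(Mj^2)\big]\le\mathrm{poly}/(Mj^2).$$
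Summing over $j$ proves (C3) and the nonvanishing in (N1).

**Condition (C2).** For an ancestor $\mu$ of $\nu$,
$$J'_{\nu\mu}=J_{\nu\mu}-\sum_\kappa U_{\nu\kappa}J'_{\kappa\mu},$$
where $\kappa$ runs over the ancestors of $\nu$. The integer row $U_\nu$ has bounded Euclidean norm, so it has $N^{O(1)}$ possible values. For each of them, the sum is determined before the fresh randomness of gate $\nu$. A union bound keeps $J'_{\nu\mu}$ at inverse-polynomial distance from the integers.

Each row of $J'$ has $O(1)$ off-diagonal entries of modulus above $\frac12$, and each contributes an inverse-polynomial factor to (C2). The other entries together contribute $\Omega(1)$, because
$$\operatorname{sinc}t\ge e^{-2t^2}\qquad(|t|\le\tfrac12). \tag{9}$$

**Condition (N4).** Let $\iota(z)$ be the infimum of $\|\Gamma(\tilde z)-\Gamma(z)\|/\operatorname{dist}(\tilde z,[z])$ over $\tilde z\in[-Z,Z]\setminus[z]$. By compactness, $\iota(z)>0$ unless $p'(z)=0$ or $\Gamma(\tilde z)=\Gamma(z)$ for some such $\tilde z$.

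Consider such a pair $(z,\tilde z)$ with $p'(z)\ne0$. Nearby solutions of $p(\tilde z)=p(z)$ form an analytic arc $\tilde z=t(z)$. If the pair is not an isolated solution of $\Gamma(\tilde z)=\Gamma(z)$, then $p'(t(z))^2=p'(z)^2$ along the arc. This gives $t'=\pm1$, so $p(\pm z+c)=p(z)$ on $\mathbb R$ for some $c$.

By its limits at infinity, $p$ is not periodic. It has no reflection symmetry in the first case of Definition 1, and only $z\mapsto-z$ in the second. Hence $\tilde z\in[z]$, a contradiction. So $\iota$ has only countably many zeros.

The sets $\{\iota\le t\}$ form a family definable in $\mathbb R_{\mathrm{an}}$, which is o-minimal and polynomially bounded [10]. Each set is therefore a union of $O(1)$ intervals. Their maximal length is a definable function tending to $0$ with $t$, so it is $O(t^c)$ for some $c>0$. Thus (N4) fails at a given neuron with probability $O(M^{-c}/\rho)$. ∎

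### Proof of Theorem 8

A standard Gaussian is uniform on $[-\Lambda,\Lambda]$ conditionally on a variable $\Lambda$ that has the chi distribution with three degrees of freedom. So the parameter law is a mixture of uniform boxes, whose sides are at least $(\varepsilon/N)^{O(1)}$ except with probability $\varepsilon/4$. By Theorem 6, it again suffices to prove regularity at a fixed $x$, now with $\|x\|\le2$. Here "polynomial" means $(N/\varepsilon)^{O(1)}$. Put $t=C_1\sqrt{\log(N/\varepsilon)}$ for a large constant $C_1$, and $Z=3t$.

**Pre-activations.** Given the earlier layers, each $z$ is a centered Gaussian with variance in $[1,5]$. So we may assume $1/\mathrm{poly}\le|z|\le Z$. On $[|z|/2,Z]$, the moduli of $\sigma'$, $\sigma''$ and $p'$ are at least inverse-polynomial. Since $p$ is even and decreasing in $|z|$, this gives (N4). The density arguments of the previous proof give the separation in (N3).

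**Rows of $J$.** Let $T_i$ consist of the rows of $J$ for the activation gates of layer $i$, with $T_0$ empty. Then
$$T_i=[\,\Sigma_iW^{(i)}T_{i-1}\mid\Sigma_i\mid I\,],\qquad \Sigma_i=\operatorname{diag}\sigma'(z^{(i)}),\qquad\|\Sigma_i\|_2\le1,$$
and $W^{(i)}$ is independent of $T_{i-1}$. For fixed $T$ and a standard Gaussian matrix $G$ with $d$ rows, each of the bounds
$$\|GT\|_F\le\sqrt d\,\|T\|_F+t\|T\|_2,\qquad\|GT\|_2\le(\sqrt d+t)\|T\|_2+\|T\|_F$$
fails with probability at most $e^{-t^2/2}$ [15, Props. 10.1 and 10.3].

Put $f_i=\|T_i\|_F/\sqrt{d_i}$ and $o_i=\|T_i\|_2/\sqrt{d_i}$. Since $t/\sqrt{d_i}\le1/r$,
$$f_i^2\le(1+1/r)^2f_{i-1}^2+2,\qquad o_i\le(1+1/r)\,o_{i-1}+(f_{i-1}+2)/\sqrt{d_i}.$$
Thus $f_i=O(\sqrt r)$, and the width assumption gives $o_i\le1/(4t)$.

For an affine gate in layer $i+1$, the off-diagonal part of its row of $J$ is $w^TT_i$. With the required probability, its entries have modulus at most $to_i\le\frac14$, and its Euclidean norm is at most $f_i+to_i=O(\sqrt r)$. In particular, all weights beyond the first layer have modulus at most $\frac14$.

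It follows that the only possibly nonzero off-diagonal entries of $U$ are $U_{hu}=\lfloor\sigma'(z)\rceil\in\{0,1\}$, where $u,h$ are the gates of one neuron. Therefore
$$J'_u=J_u,\qquad J'_h=e_h+\big(\sigma'(z)-\lfloor\sigma'(z)\rceil\big)J_u .$$
By (9), every product in (C2) is at least $e^{-O(r)}$. The nonzero entries of $B'$ are weights or reduced slopes, so (C3) and the nonvanishing in (N1) follow from their density bounds.

**The vectors $a$ and $g$.** Let $q_i$ be the derivative of $h^{(i)}$ with respect to the first input coordinate or to a fixed gate. Condition on the layers before $i$. Each neuron of layer $i$ independently satisfies both
$$|w\cdot q_{i-1}|\ge\frac{\|q_{i-1}\|_2}{2\sqrt{d_{i-1}}}\qquad\text{and}\qquad|z|\le3$$
with probability at least $0.4$. By Hoeffding's inequality, at least $d_i/4$ neurons do so, except with probability $e^{-\Omega(d_i)}$. Then $\|q_i\|_2^2/d_i\ge c\,\|q_{i-1}\|_2^2/d_{i-1}$ for an absolute $c>0$.

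The initial vector has norm $1$ or $|\sigma'(z)|$. Hence each $g_\mu$ with $\mu<n$, and each $a_\nu$ at an affine gate, is conditionally Gaussian with standard deviation at least $2^{-O(r)}/\mathrm{poly}$. Anti-concentration gives lower bounds of the same form on their moduli, and multiplication by $\sigma'(z)$ handles the activation gates. This completes (C2) and (N3).

Finally, $|\sigma'|\le1$ gives $\mathbb E\,a_\nu^2\le1$ by induction. Markov's inequality and Gaussian tails give the remaining upper bounds. So $M=2^{O(r)}\mathrm{poly}$ suffices. ∎

### Proof of Theorem 9

Let $x$ be real, and let $w,b$ be complex with $|w-1|,|b|\le\frac12$. Then $u=wx+b$ satisfies $|\operatorname{Im}u|\le|\operatorname{Re}u|+1$. On this region $|1+e^{-u}|\ge\frac13$. Indeed, if $|\operatorname{Re}u|\le\frac12$, then $\operatorname{Re}e^{-u}>0$, and otherwise $\big|1-|e^{-u}|\big|\ge\frac13$.

Cauchy's estimates therefore give
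$$\sigma(wx+b)=\sum_{k,l\ge0}\beta_{kl}(x)\,(4(w-1))^k(4b)^l,\qquad|\beta_{kl}(x)|\le3\cdot2^{-k-l},$$
uniformly in $x$. Consequently,
$$f(x)=b_0+\sum_{k,l}\beta_{kl}(x)\,\mu_{kl},\qquad\mu_{kl}=\sum_jc_j(4(w_j-1))^k(4b_j)^l\in[-d,d].$$
Keep the moments with $k,l<H$, rounded to multiples of $2^{-H}$. Together with $b_0$, they define a function $\tilde f$ with $\sup|\tilde f-f|=O(d\,2^{-H})$. For $H=S+\log_2d+O(1)$, the oracle $\mathcal O'=\lfloor Q\tilde f\rceil$ has the required accuracy. It is determined by $O(H^3)$ bits.

Fix the attacker's random coins. Its output then takes at most $2^{O(H^3)}$ values. A fixed output, under a fixed permutation and choice of flips, is within $1/d$ of the triples $(w_j,b_j,c_j)$ with probability at most $(16d^{-5/2})^d$. There are at most $(2d)^d$ such symmetries. So each output is correct with probability at most $(32d^{-3/2})^d\le2^{-d}$. A union bound over the outputs completes the proof. ∎
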